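\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Cor}{Corollary}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\Ha}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Linear identities among projections]{Linear identities among orthogonal projections onto convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When do two convex combinations of orthogonal projections coincide? Equivalently, which linear identities hold among the projections onto closed convex subsets of $\re^n$? Three families of identities are classical: they come from inclusion-exclusion, from orthogonal sums and from affine manifolds. We prove that they generate all identities among sets with finitely many faces of positive dimension, such as finite intersections of half-spaces and ellipsoids. They generate all identities among arbitrary closed convex sets if and only if $n\le 2$. For any finite family of closed convex sets, in any dimension, the first and third families suffice for almost every inner product. Whenever one of these positive results applies, a differentiable linear combination of projections is affine. As an application, we determine when the projection onto a system of independent linear inequalities is a linear combination of projections involving at most $k$ inequalities each.
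\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Let $\K$ be the family of nonempty, closed and convex subsets of $\re^n$, and let $P_C$ be the orthogonal projection onto $C\in\K$. In order to find a common point of $C_1,\dots,C_m\in\K$, the Parallel Projection Method (PPM) iterates the operator $\overline P=\frac1m\sum_iP_{C_i}$. The Circumcentered-Reflection Method (CRM), applied in Pierra's product space \cite{Pie} as in \cite{ABIS}, moves an infeasible point $x$ to
$$
x-\frac{g(x)}{\|x-\overline P(x)\|^2}\,\bigl(x-\overline P(x)\bigr),\qquad g(x)=\frac1m\sum_{i=1}^m\dist(x,C_i)^2.
$$
Here $\nabla g=2(\Id-\overline P)$, and $\min g=0$ if the problem is consistent. Thus both methods see the sets only through $\overline P$, and one may wonder how much of the sets this operator retains.

Arefidamghani, Behling, Iusem and Santos \cite{ABIS} met a special case of this question. They tested CRM on convex combinations of projections onto ellipsoids, and wanted to be sure that these operators are not projections in disguise. They showed that a convex combination, with positive weights, of projections onto intersecting sets is a projection only when the sets are equal, and they described the exceptions for two disjoint sets \cite[Propositions 2.6 and 2.7]{ABIS}. We ask the general question: \emph{when are two convex combinations of projections equal?} Moving everything to one side, we look for all the relations $\sum_i\alpha_iP_{C_i}=0$ with real coefficients.

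Let $\one_C$ be the function which equals $1$ on $C$ and $0$ elsewhere. A \emph{combination} is a finite formal sum $\xi=\sum_i\alpha_i[C_i]$, with $\alpha_i\in\re$ and $C_i\in\K$. We write
$$
P_\xi=\sum_i\alpha_iP_{C_i},\qquad \one_\xi=\sum_i\alpha_i\one_{C_i},
$$
and we call $\xi$ an \emph{identity} if $P_\xi=0$. Three kinds of identities are well known.

\begin{Def}\label{d1}
A combination $\xi$ is {\rm elementary} in each of the following cases:
\begin{itemize}
\item[i)] {\rm (inclusion-exclusion)} $\one_\xi=0$.
\item[ii)] {\rm (orthogonal sum)} $\xi=[A+B]-[A]-[B]$, where $A\subset L$ and $B\subset L^\perp$ for some linear subspace $L$.
\item[iii)] {\rm (linear algebra)} All sets in $\xi$ are affine manifolds, and $P_\xi=0$.
\end{itemize}
The linear span of the elementary combinations is denoted by $\E$, and $\xi\equiv\eta$ means $\xi-\eta\in\E$.
\end{Def}

A typical instance of (i) is $P_A+P_B=P_{A\cup B}+P_{A\cap B}$, valid when $A\cup B$ is convex. It underlies the additivity of curvature measures; see \cite[Chapter 4]{Sch}.

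\begin{Def}\label{d2}
A set $C\in\K$ is of {\rm finite type} if it has only finitely many faces of positive dimension.
\end{Def}

Polyhedra and strictly convex sets are of finite type. The class is closed under nonempty finite intersections, because each face of $A\cap B$ is the intersection of a face of $A$ with a face of $B$.

Earlier work has concentrated on the case in which a combination of projections is a single projection. Zarantonello \cite{Zar} treated sums of projections onto cones. The most general results known to us are due to Bauschke, Bui and Wang \cite{BBW}, who settled the cases of sums and of convex combinations of any finite number of projections in a Hilbert space. For arbitrary real coefficients they give a criterion \cite[Theorem 3.10]{BBW}, which is a condition on the operators $P_{C_i}$ themselves and does not describe the sets that satisfy it. Individual identities are also known, notably Moreau's decomposition $P_K+P_{K^\circ}=\Id$ for a closed convex cone $K$ and its polar \cite{Mor}. To our knowledge, the problem of describing all identities has not been considered.

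Our main result, Theorem \ref{t1}, states that every identity among sets of finite type belongs to $\E$, and that so does every identity in the plane. Some hypothesis on the sets is needed as soon as $n\ge3$, even if Moreau's decomposition is added to the list (Theorem \ref{t2}). However, the additional identities are accidents of the metric: for an arbitrary finite family in $\K$ and almost every inner product, (i) and (iii) account for all identities (Theorem \ref{t3}).

The key observation concerns a full-dimensional polyhedron $C$. The divergence of $P_C$ equals $n\one_C$ plus a linear combination of characteristic functions of orthogonal sums. Therefore, the divergence of an identity among projections is an inclusion-exclusion relation, and this relation reduces the identity to sets of lower dimension.

Section \ref{s2} collects preliminary facts. Section \ref{s3} deals with polyhedra, and Section \ref{s4} shows how to remove curved boundaries and proves the main theorem. Arbitrary convex sets are studied in Section \ref{s5}. In Section \ref{s6} we use the divergence to decide when a projection can be obtained exactly, in one parallel step, from projections involving few constraints.

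\section{Some properties of linear combinations of projections}\label{s2}

We denote by $\Ha^k$ the $k$-dimensional Hausdorff measure. When no measure is mentioned, ``null'' and ``a.e.'' refer to Lebesgue measure. If $C\in\K$ has nonempty interior, a point of $\partial C$ is \emph{smooth} when $C$ has a unique unit outer normal there. Recall that $\Ha^{n-1}$-a.e.\ point of $\partial C$ is smooth \cite[Section 2.2]{Sch}. We list first the standard facts on projections that will be needed.

\begin{proposition}\label{p1}
Let $C\in\K$.
\begin{itemize}
\item[i)] $P_C$ and $\Id-P_C$ are nonexpansive, and $\nabla\dist(\cdot,C)^2=2(\Id-P_C)$.
\item[ii)] $P_C\bigl(P_C(x)+s(x-P_C(x))\bigr)=P_C(x)$ for all $x\in\re^n$ and $s\ge0$.
\item[iii)] At a point $x\in C$, the one-sided directional derivative of $P_C$ is the projection onto the tangent cone of $C$ at $x$.
\item[iv)] If $A,B\in\K$, $A\subset L$ and $B\subset L^\perp$ for a subspace $L$, then $P_A=P_A\circ P_L$ and $P_{A+B}=P_A+P_B$.
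\end{itemize}
\end{proposition}

\begin{proof}
See \cite{Zar} for (i)--(iii). Item (iv) follows from Pythagoras' theorem.
\end{proof}

\begin{proposition}\label{p2}
If $\xi\in\E$, then $P_\xi=0$.
\end{proposition}

\begin{proof}
Only the case $\one_\xi=0$ requires an argument. By the existence of the Euler characteristic \cite[Section I.7]{Ba1}, the coefficients of a linear relation among characteristic functions of nonempty compact convex sets add up to zero. Multiplying $\one_\xi$ by the characteristic function of the closed ball with center $x$ and radius $r$, we get that the $\alpha_i$ with $\dist(x,C_i)\le r$ add up to zero, for every $r\ge0$. Hence $\sum_i\alpha_i=0$ and $\sum_i\alpha_i\dist(x,C_i)^2=0$ for all $x$. Now take gradients.
\end{proof}

Our arguments will produce relations among characteristic functions which hold only almost everywhere. The next result turns them into exact ones.

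\begin{proposition}\label{p3}
Let $C_1,\dots,C_m\in\K$ be contained in an affine manifold $V$ of positive dimension. There are finitely many affine manifolds $V_j\subsetneq V$, depending only on these sets, such that every function $\varphi=\sum_i\alpha_i\one_{C_i}$ which vanishes a.e.\ in $V$ is a linear combination of the functions $\one_{C_i\cap V_j}$.
\end{proposition}

\begin{proof}
For $\emptyset\ne I\subset\{1,\dots,m\}$ let $C_I=\bigcap_{i\in I}C_i$. Whenever $C_I$ has empty interior in $V$, choose a hyperplane $H_I$ of $V$ containing it. Suppose that $\varphi(x)\ne0$, and let $I=\{i:x\in C_i\}$. Since the sets are closed, $\varphi=\varphi(x)$ at all points of $C_I$ close to $x$. If $C_I$ had nonempty interior in $V$, these points would form a set of positive measure. So $H_I$ is defined, and it contains $x$. We have shown that $\varphi\prod_I(1-\one_{H_I})=0$. Expanding the product gives the result, the $V_j$ being the nonempty intersections of the $H_I$.
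\end{proof}

Note that $C_i\cap V_j$, if nonempty, is a polyhedron or a set of finite type whenever $C_i$ is.

Finally, if the affine hull of $C$ is $a+L$, where $L$ is a subspace and $a\in L^\perp$, then $[C]\equiv[C-a]+[\{a\}]$. Hence, modulo $\E$, we may always assume that each set in a combination either is an affine manifold or has a linear subspace as its affine hull. Such a combination will be called \emph{normalized}.

\section{Identities among projections onto polyhedra}\label{s3}

A \emph{polyhedral function} on a subspace $L$ is a linear combination of characteristic functions of polyhedra contained in $L$. Let $C$ be a polyhedron with affine hull $L$. For a nonempty face $F$ of $C$, let $N_F\subset L$ be the normal cone of $C$, taken within $L$, at the relative interior points of $F$. Define
\begin{equation}\label{e1}
f_C=\sum_F(\dim F)\,\one_{F+N_F}.
\end{equation}
The following formula is known. The decomposition behind it appears in \cite{McM}, and in statistics it gives the degrees of freedom of a constrained least squares estimator \cite{MeW}.

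\begin{proposition}\label{p4}
$\dv P_C=f_C\circ P_L$ a.e.\ in $\re^n$.
\end{proposition}

\begin{proof}
The polyhedra $F+N_F$ cover $L$ and have disjoint interiors in $L$. If $P_L(x)\in F+N_F$, then $P_C(x)$ is the projection of $x$ onto the affine hull of $F$. The linear part of this projection has trace $\dim F$.
\end{proof}

The next result separates the contributions of different subspaces. We say that a function $g$ is \emph{invariant along} $w$ if $g(x+tw)=g(x)$ for all $x$ and all $t\in\re$.

\begin{proposition}\label{p5}
Let $f$ be a polyhedral function on $L$. Assume that $f\circ P_L=g_1+\dots+g_r$ a.e.\ in $\re^n$, where $g_j$ is invariant along some $w_j\notin L^\perp$. Then $f$ coincides a.e.\ in $L$ with a linear combination of characteristic functions of polyhedra in $L$, each of which contains a line.
\end{proposition}

\begin{proof}
Let $v_j=P_L(w_j)\ne0$, and write $\tau_vf=f(\cdot+v)$. The operator $\prod_j(\Id-\tau_{t_jw_j})$ annihilates every $g_j$. Hence there is a null subset of $L$ outside of which
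\begin{equation}\label{e2}
(\Id-\tau_{t_rv_r})\cdots(\Id-\tau_{t_1v_1})f=0\qquad\text{for all }t_1,\dots,t_r\in\mathbb N.
\end{equation}
If $Q$ is a polyhedron and $v\ne0$, then $\tau_{tv}\one_Q$ converges pointwise as $t\to\infty$. The limit is $\one_{Q+\re v}$ if $v$ is a recession direction of $Q$, and $0$ otherwise. So we can define polyhedral functions by $h_0=f$ and $h_j=h_{j-1}-\lim_{t\to\infty}\tau_{tv_j}h_{j-1}$, and $f-h_r$ has the required form. Letting $t_1,\dots,t_r$ tend to infinity in \eqref{e2}, one after the other, we get $h_r=0$ a.e.
\end{proof}

We can now settle the polyhedral case. The role of the divergence in the proof is modeled on that of the Dynkin operator in the theory of shuffle algebras \cite{Reu}, which multiplies a homogeneous element by its degree, modulo products.

\begin{proposition}\label{p6}
If $\xi$ is a combination of polyhedra and $P_\xi$ is differentiable, then $\xi\equiv\eta$ for some combination $\eta$ of affine manifolds.
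\end{proposition}

\begin{proof}
On each line, $P_\xi$ is piecewise affine and differentiable, hence affine. Thus $P_\xi$ is affine and $\dv P_\xi$ is constant. We may assume that $\xi$ is normalized and contains sets which are not affine manifolds. Let $k\ge1$ be the largest dimension of such a set. By Proposition \ref{p2} and induction, it suffices to replace those of dimension $k$, modulo $\E$, by affine manifolds and polyhedra of smaller dimension.

For a subspace $L$, let $\xi_L=\sum_{i\in I_L}\alpha_i[C_i]$ be the part of $\xi$ formed by the sets with affine hull $L$ which are not affine manifolds, and let $\varphi_L=\sum_{i\in I_L}\alpha_if_{C_i}$. By Proposition \ref{p4}, $\sum_L\varphi_L\circ P_L$ is a.e.\ constant. Fix $L$ of dimension $k$. No other subspace $L'$ with $I_{L'}\ne\emptyset$ contains $L$, so there exists $w\in (L')^\perp\setminus L^\perp$, and $\varphi_{L'}\circ P_{L'}$ is invariant along $w$. Constants are invariant along every vector. Therefore Proposition \ref{p5} applies to $\varphi_L$. In view of \eqref{e1}, it gives
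$$
k\,\one_{\xi_L}+\sum_{i\in I_L}\alpha_i\sum_{\substack{F\text{ face of }C_i\\ 0<\dim F<k}}(\dim F)\,\one_{F+N_F}-\sum_j\beta_j\one_{Q_j}=0\qquad\text{a.e.\ in }L,
$$
where each polyhedron $Q_j\subset L$ contains a line. By Proposition \ref{p3} and Definition \ref{d1}(i), $k\xi_L$ is congruent to a combination of the sets $F+N_F$ with $0<\dim F<k$, the sets $Q_j$, and polyhedra of dimension less than $k$.

Write the affine hull of $F$ as $a+L_F$, with $L_F$ a subspace and $a\in L_F^\perp$. Since $N_F\subset L_F^\perp$,
$$
[F+N_F]\equiv[F-a]+[a+N_F].
$$
The sets on the right have dimensions $\dim F$ and $k-\dim F$, both less than $k$. If $Q_j$ contains a line with direction $v$, then $[Q_j]\equiv[\re v]+[Q_j\cap v^\perp]$, where the first set is affine and the second has dimension less than $k$. Doing this for every $L$ of dimension $k$ completes the proof.
\end{proof}

\section{Identities in the presence of curved boundaries}\label{s4}

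A projection fails to be differentiable on the boundary of its set, and it may also fail to be so outside the set; see \cite{FiP}. Failures of these two kinds can cancel each other, as happens in Definition \ref{d1}(ii). We will show that such a cancellation is impossible on strictly convex parts of the boundary. The reason is that failures of the second kind propagate along rays, a known fact which we prove together with an estimate needed later.

For $D\in\K$ and $x\notin D$, let $\nu_D(x)=(x-P_D(x))/\dist(x,D)$. Let $Z_D$ be the set of points outside $D$ at which $P_D$ is not differentiable. It is a null Borel set, by Rademacher's theorem.

\begin{proposition}\label{p7}
Let $x\notin D$, $s>0$ and $x_s=P_D(x)+s(x-P_D(x))$. Then
\begin{itemize}
\item[i)] $x\in Z_D$ if and only if $x_s\in Z_D$.
\item[ii)] $\|P_D(x_s+h)-P_D(x+h)\|\le|s-1|\,\|h\|$ for all $h\in\re^n$.
\end{itemize}
\end{proposition}

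\begin{proof}
Let $\Psi_s=\Id+(s-1)(\Id-P_D)$. By Proposition \ref{p1}(ii), $P_D\circ\Psi_s=P_D$, so that $\Psi_s$ is bi-Lipschitz with inverse $\Psi_{1/s}$. If $P_D$ is differentiable at $x$, then so is $\Psi_s$, with invertible derivative. Hence $\Psi_{1/s}$ and $P_D=P_D\circ\Psi_{1/s}$ are differentiable at $x_s$. The converse is symmetric, and (i) holds. For (ii), note that $P_D(x+h)=P_D(\Psi_s(x+h))$, and that $\|\Psi_s(x+h)-(x_s+h)\|\le|s-1|\,\|h\|$ because $\Id-P_D$ is nonexpansive.
\end{proof}

Let $W\subset\re^n$ be open, and let $\nu$ be a locally Lipschitz field of unit vectors on $W$. We say that a null Borel set $Z\subset W$ is \emph{ruled by} $\nu$ if, for each $x\in W$, both $\nu$ and $\one_Z$ are constant on every segment in $W$ which passes through $x$ with direction $\nu(x)$. By Proposition \ref{p7}(i), $Z_D$ is ruled by $\nu_D$. A null Borel set which is a union of parallel lines is ruled by a constant field.

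\begin{proposition}\label{p8}
Let $n\ge2$, let $Z$ be ruled by $\nu$, and let $C\in\K$ have nonempty interior. Let $Y$ be the set of points $x\in Z\cap C$ which are endpoints of the (possibly degenerate) interval $C\cap(x+\re\nu(x))$. Then $\Ha^{n-1}(Y)=0$.
\end{proposition}

\begin{proof}
A point $x\in Z\cap C$ lies outside $Y$ exactly when both points $x\pm\nu(x)/j$ belong to $C$ for some $j\in\mathbb N$. So $Y$ is a Borel subset of $\partial C$. Let $Y_1$ consist of the $x\in Y$ for which $x+\re\nu(x)$ meets $\operatorname{int}C$, and let $Y_2=Y\setminus Y_1$. It suffices to prove that each of these two sets is $\Ha^{n-1}$-null near each of its own points. Fix $x_0\in Y$, and choose orthonormal coordinates $(y,t)\in\re^{n-1}\times\re$ with $x_0=0$ and $\nu(0)=(0,1)$.

We first straighten the field. Let $(b(y),1)$ be the multiple of $\nu(y,0)$ with last coordinate $1$, so that $b$ is Lipschitz near $0$ and $b(0)=0$. Put
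$$
\Theta(y,t)=(y+tb(y),t),\qquad\Omega_\delta=\{(y,t):\|y\|<\delta,\ |t|<\delta\}.
$$
The Lipschitz constant of $\Theta-\Id$ on $\Omega_\delta$ is $O(\delta)$. Hence, for small $\delta$, $\Theta$ is a bi-Lipschitz map of $\Omega_\delta$ onto a neighborhood of $0$ in $W$. It takes vertical segments to segments with direction $\nu$. Therefore $\Theta^{-1}(Z)=Z_0\times(-\delta,\delta)$, where $Z_0$ is null in $\re^{n-1}$.

Take an open ball $B(z,2\rho)\subset C$. Since $0\in\partial C$, we have $\|z\|\ge2\rho$. We claim that, if $\delta$ is small enough and $p,q\in\Omega_\delta$, then
\begin{equation}\label{e3}
\Theta(p)\in C,\quad q-p=\lambda z',\quad\lambda>0,\quad z'\in B(z,\rho)\quad\Longrightarrow\quad\Theta(q)\in\operatorname{int}C.
\end{equation}
Indeed, $\lambda=O(\delta)$ and $\Theta(q)=\Theta(p)+\lambda z''$, with $\|z''-z'\|=O(\delta)$. Thus $\Theta(q)=(1-\lambda)\Theta(p)+\lambda(z''+\Theta(p))$, where $\lambda<1$ and $z''+\Theta(p)\in B(z,2\rho)$. This proves the claim. We will combine it with an elementary fact: if no difference of two points of a set lies in a given open circular cone, then the set is contained in a Lipschitz graph over the hyperplane orthogonal to the axis of the cone.

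If $x_0\in Y_1$, take $z$ on the vertical axis. By \eqref{e3}, $\Theta^{-1}(Y)$ is the graph of a Lipschitz function defined on a subset of $Z_0$. So it is $\Ha^{n-1}$-null.

If $x_0\in Y_2$, write $z=(z_1,z_2)$. The vertical axis misses $B(z,2\rho)$, so $\|z_1\|\ge2\rho$. Take $\delta'>0$ with $\delta'(1+2|z_2|/\rho)<\delta$, and let $p=(y,t)$ and $p'=(y',t')$ belong to $\Omega_{\delta'}\cap\Theta^{-1}(Y_2)$. Suppose that $y'-y=\lambda z_1'$, with $\lambda>0$ and $\|z_1'-z_1\|<\rho$. Then $\lambda<2\delta'/\rho$, so $q=(y',t+\lambda z_2)\in\Omega_\delta$, and $\Theta(q)\in\operatorname{int}C$ by \eqref{e3}. This contradicts $\Theta(p')\in Y_2$, because $q$ and $p'$ lie on the same vertical segment. Hence $\Omega_{\delta'}\cap\Theta^{-1}(Y_2)\subset\Gamma\times\re$, where $\Gamma$ is a Lipschitz graph of dimension $n-2$ in $\re^{n-1}$ (a point if $n=2$). Each vertical segment contains at most two points of the Borel set $\Theta^{-1}(Y)$. Parametrizing $\Gamma\times\re$ by $\re^{n-2}\times\re$ and using Fubini's theorem, we conclude that $\Omega_{\delta'}\cap\Theta^{-1}(Y_2)$ is $\Ha^{n-1}$-null.
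\end{proof}

Next we relate the differentiability of $P_\xi$ to the jumps of $\one_\xi$. Let $\xi=\sum_i\alpha_i[C_i]$, where all $C_i$ have nonempty interior, and let $I(x)=\{i:x\in\partial C_i\}$. We say that $x$ is \emph{balanced} for $\xi$ if it is a smooth point of each $C_i$ with $i\in I(x)$, and the corresponding unit outer normals $u_i$ satisfy
\begin{equation}\label{e4}
\sum_{i\in I(x),\,u_i=u}\alpha_i=\sum_{i\in I(x),\,u_i=-u}\alpha_i\qquad\text{for every unit vector }u.
\end{equation}

\begin{proposition}\label{p9}
With this notation:
\begin{itemize}
\item[i)] If $x$ is a smooth point of each $C_i$ with $i\in I(x)$, and $\sum_{i\in I(x)}\alpha_iP_{C_i}$ is differentiable at $x$, then $x$ is balanced.
\item[ii)] If $\Ha^{n-1}$-a.e.\ point of an open convex set $U$ is balanced, then $\one_\xi$ is a.e.\ constant in $U$.
\end{itemize}
\end{proposition}

\begin{proof}
i) By Proposition \ref{p1}(iii), the derivative in the direction $h$ is
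$$
\sum_{i\in I(x)}\alpha_i\bigl(h-\max\{\ip h{u_i},0\}\,u_i\bigr).
$$
This is an odd function of $h$, so $\sum_{i\in I(x)}\alpha_i|\ip h{u_i}|u_i=0$ for all $h$. Given $u$, choose $h_0\perp u$ with $\ip{h_0}{u_i}\ne0$ whenever $u_i\ne\pm u$, and take $h=h_0+tu$. The terms with $u_i\ne\pm u$ are differentiable at $t=0$. The others add up to $|t|u$ times the difference of the two sides of \eqref{e4}, which must then vanish.

ii) Fix $e\ne0$. Almost every line parallel to $e$ avoids the unbalanced points of $U$. Almost every such line also meets the interior of each $C_i$ that it meets, because the projection of $C_i$ onto $e^\perp$ is convex and so has null boundary. A line with both properties crosses the boundaries at finitely many points, transversally. At such a point $x\in U$ the jump of $\one_\xi$ is $-\sum_{i\in I(x)}\alpha_i\operatorname{sign}\ip e{u_i}$, which vanishes by \eqref{e4}. Hence the distributional derivative of $\one_\xi$ in every direction $e$ vanishes in $U$.
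\end{proof}

We are ready to remove the curved boundaries, beginning with sets of finite type.

\begin{proposition}\label{p10}
If $\xi$ is a combination of sets of finite type and $P_\xi$ is differentiable, then $\xi$ is congruent to a combination of polyhedra.
\end{proposition}

\begin{proof}
Assume that $\xi$ is normalized, and let $k$ be the largest dimension of a nonpolyhedral set in it, so that $k\ge2$. Let $L$ be the affine hull of one such set, and let $C_1,\dots,C_r$ be the nonpolyhedral sets in $\xi$ with affine hull $L$. By induction, it suffices to show that $\sum_{i\le r}\alpha_i[C_i]$ is congruent to a combination of polyhedra and of sets of finite type with dimension less than $k$.

The cylinders $\widehat C_i=C_i+L^\perp$ have nonempty interior, and $P_{\widehat C_i}=P_{C_i}+P_{L^\perp}$. Cover the proper faces of positive dimension of $C_1,\dots,C_r$ by finitely many hyperplanes of $L$. Let $U$ be a component of the complement in $L$ of these hyperplanes, and put $S_i=\partial\widehat C_i\cap(U+L^\perp)$. If $x\in S_i$, then $P_L(x)$ is an extreme point of $C_i$, so $x$ is an endpoint of $\widehat C_i\cap(x+\re w)$ for every $w\notin L^\perp$. By Proposition \ref{p8}, $\Ha^{n-1}(S_i\cap Z)=0$ whenever $Z$ is ruled by a field with values outside $L^\perp$. We use this for three kinds of sets $Z$.
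\begin{itemize}
\item[a)] For $j\le r$, the set $Z_{\widehat C_j}$ is ruled by $\nu_{\widehat C_j}$, which takes values in $L$.
\item[b)] If $D$ is a polyhedron, $P_D$ is differentiable outside finitely many hyperplanes. Each of them is parallel to some $w\notin L^\perp$, because $\dim L^\perp\le n-2$.
\item[c)] If $D$ is a nonpolyhedral set in $\xi$ with affine hull $L'\ne L$, then $P_D$ is invariant along some $w\in(L')^\perp\setminus L^\perp$. So the points where $P_D$ is not differentiable form a null Borel union of lines parallel to $w$.
\end{itemize}
It follows that, at $\Ha^{n-1}$-a.e.\ $x\in S_i$, every term of $P_\xi$ is differentiable, except possibly the terms $\alpha_jP_{C_j}$ with $j\le r$ and $x\in\partial\widehat C_j$. The sum of these terms is then differentiable at $x$ as well. By Proposition \ref{p9}, applied to $\sum_{j\le r}\alpha_j[\widehat C_j]$ and $U+L^\perp$, the function $\sum_{j\le r}\alpha_j\one_{C_j}$ is a.e.\ equal to a constant $c_U$ in $U$. Thus $\sum_{j\le r}\alpha_j\one_{C_j}-\sum_Uc_U\one_{\overline U}$ vanishes a.e.\ in $L$. The sets $\overline U$ are polyhedra, and Proposition \ref{p3} gives the result.
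\end{proof}

A planar convex set may have infinitely many \emph{edges}, i.e., faces of dimension one. The point of the next proof is that all but finitely many of them must cancel.

\begin{proposition}\label{p11}
If $n=2$ and $P_\xi$ is differentiable, then $\xi$ is congruent to a combination of polyhedra.
\end{proposition}

\begin{proof}
Normalize $\xi$, replace each set $C$ spanning a line $L$ by means of $[C]\equiv[C+L^\perp]-[L^\perp]$, and set the affine manifolds aside. In this way we may assume that all $C_i$ have nonempty interior. By Propositions \ref{p8} and \ref{p9}(i), $\Ha^1$-a.e.\ point which is extreme for some $C_i$ is balanced. The remaining boundary points lie on the countably many lines which contain an edge of some $C_i$.

Let $\ell$ be one of these lines, with unit normal $u$. Put $\sigma_i=\pm1$ if $C_i$ has an edge in $\ell$ with outer normal $\pm u$, and $\sigma_i=0$ otherwise. In the latter case $\ell\cap\partial C_i$ has at most two points. Consider the step function $\psi_\ell=\sum_i\alpha_i\sigma_i\one_{C_i\cap\ell}$ on $\ell$. With finitely many exceptions, $x\in\ell$ is balanced if and only if $\psi_\ell(x)=0$. We will prove that
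\begin{equation}\label{e5}
\psi_\ell=0\ \text{ a.e.\ in }\ell,\quad\text{for all but finitely many }\ell.
\end{equation}
This suffices. By Proposition \ref{p9}(ii), $\one_\xi$ is then a.e.\ constant in each cell cut out by the exceptional lines, and Proposition \ref{p3} leaves only sets of dimension at most one, which are polyhedra.

Call $p\in\ell$ a \emph{foot} if some $C_j$ contains $p$ and has at $p$ a unit outer normal parallel to $\ell$. A foot is an endpoint of $C_j\cap\ell$, so $\ell$ has finitely many feet. We claim that $\psi_\ell$ is a.e.\ constant on each compact segment $J\subset\ell$ without feet. Define
$$
Q_j^\varepsilon(x)=\varepsilon^{-1}\bigl(P_{C_j}(x+\varepsilon u)+P_{C_j}(x-\varepsilon u)-2P_{C_j}(x)\bigr).
$$
Since $P_\xi$ is differentiable, $\sum_j\alpha_jQ_j^\varepsilon\to0$ pointwise as $\varepsilon\downarrow0$. Let $I$ be the set of indices $j$ such that $\nu_{C_j}(x)$ is parallel to $\ell$ for some $x\in J\setminus C_j$. For such $j$ and $x$, the point $P_{C_j}(x)$ is a foot, so $J$ lies in the open ray from $P_{C_j}(x)$ through $x$. In particular $J\cap C_j=\emptyset$. By Proposition \ref{p7}(ii), $Q^\varepsilon_j$ is Lipschitz on $J$ with constant $2/\dist(J,C_j)$, independently of $\varepsilon$.

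If $j\notin I$, Proposition \ref{p8}, applied to a half-plane bounded by $\ell$, shows that $P_{C_j}$ is differentiable at a.e.\ point of $J\setminus C_j$. Computing $Q_j^\varepsilon$ directly at the interior points of $C_j$ and at the relative interior points of an edge in $\ell$, we get $Q_j^\varepsilon\to-\sigma_j\one_{C_j}u$ a.e.\ in $J$. Consequently $\sum_{j\in I}\alpha_jQ_j^\varepsilon\to\psi_\ell\,u$ a.e.\ in $J$. So the step function $\psi_\ell$ coincides a.e.\ in $J$ with a Lipschitz function, and the claim holds.

Suppose now that $\psi_\ell$ is not a.e.\ zero. If it is a.e.\ constant, then $\ell$ contains an unbounded edge, and each $C_i$ has at most two of these. Otherwise, $\psi_\ell$ has a jump at some point $p$. This point lies on an edge contained in $\ell$, and it is a foot by the claim. Hence there are indices $i,j$ and orthonormal vectors $u,v$ which are outer normals at $p$ to $C_i$ and $C_j$ respectively. Let $(p',u',v')$ be another such triple, with the same $i,j$. From $\ip{p'-p}u\le0\le\ip{p'-p}{u'}$ we get $|\ip{p'-p}u|\le\|p'-p\|\,\|u'-u\|$, and likewise for $v$. Squaring and adding, we see that $p\ne p'$ implies
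$$
\|u'-u\|^2+\|v'-v\|^2\ge1.
$$
By compactness, there are only finitely many such points $p$. Each lies on at most two edges of each set, and \eqref{e5} follows.
\end{proof}

Our main result is now at hand.

\begin{Thm}\label{t1}
Let $\xi=\sum_i\alpha_i[C_i]$. Assume either that $n\le2$, or that each $C_i$ is of finite type or, more generally, a sum of sets of finite type lying in mutually orthogonal subspaces. Then:
\begin{itemize}
\item[i)] If $P_\xi$ is differentiable, then $\xi$ is congruent to a combination of affine manifolds. In particular, $P_\xi$ is affine.
\item[ii)] $P_\xi=0$ if and only if $\xi\in\E$.
\end{itemize}
\end{Thm}

\begin{proof}
Orthogonal sums can be split by Definition \ref{d1}(ii), and for $n=1$ all sets are polyhedra. Hence, by Propositions \ref{p10} and \ref{p11}, we may assume in (i) that $\xi$ is a combination of polyhedra, and Proposition \ref{p6} applies. If $P_\xi=0$, take by (i) a combination $\eta\equiv\xi$ of affine manifolds. Then $P_\eta=0$ by Proposition \ref{p2}, so $\eta$ is elementary and $\xi\in\E$. The converse is Proposition \ref{p2}.
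\end{proof}

For strictly convex sets, orthogonal sums play no role.

\begin{Cor}\label{c1}
Let $n\ge2$, and assume that the $C_i$ are strictly convex with nonempty interior. Then $P_\xi$ is differentiable if and only if $\one_\xi$ is constant outside a finite set. In particular, a convex combination of projections onto distinct full-dimensional ellipsoids, with positive weights, determines both the ellipsoids and the weights.
\end{Cor}

\begin{proof}
If $\one_\xi$ is constant outside a finite set, $P_\xi$ is affine by Proposition \ref{p2}. Conversely, if $P_\xi$ is differentiable, Propositions \ref{p8} and \ref{p9} give $\one_\xi=c$ a.e., for some $c\in\re$. By the proof of Proposition \ref{p3}, $\one_\xi-c\one_{\re^n}$ vanishes outside those intersections of the $C_i$ which have empty interior. By strict convexity, each of them has at most one point. Finally, if the $C_i$ are distinct ellipsoids, each $\partial C_i$ has a point lying on no other boundary. There $\one_\xi$ jumps by $\alpha_i$, so $P_\xi=0$ forces $\alpha_i=0$.
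\end{proof}

\section{Identities among projections onto arbitrary convex sets}\label{s5}

We show first that the hypothesis of Theorem \ref{t1}(ii) cannot be dropped in any dimension $n\ge3$. Write the points of $\re^n$ as $(y,t)\in\re^{n-1}\times\re$, and let
$$
K=\{(y,t):\|y\|\le t\},\qquad K'=\{(y,t):\|y\|\le2-t\}.
$$

\begin{Thm}\label{t2}
Let $n\ge3$. Then $\xi_0=[K]+[K']-[K\cap K']-[\re^n]$ is an identity which is not congruent to any combination of translates of closed convex cones. In particular, it does not follow from the elementary identities together with all translates of Moreau's decomposition.
\end{Thm}

\begin{proof}
Any point $x$ lies in a two-dimensional plane containing the $t$-axis. The four sets are invariant under the reflection through this plane, so the projections of $x$ can be computed within it. In suitable orthonormal coordinates, the sections of $K$ and $K'$ are $[0,\infty)^2$ and $(-\infty,\sqrt2]^2$. Hence $P_{\xi_0}(x)=0$ reduces to the equality $P_{[0,\infty)}+P_{(-\infty,\sqrt2]}=P_{[0,\sqrt2]}+\Id$ in $\re$.

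Let $S=\partial K\setminus\{0\}$, with unit normal $u(y,t)=(y/\|y\|,-1)/\sqrt2$. Since $n\ge3$,
\begin{equation}\label{e6}
\Ha^{n-1}\bigl(\{x\in S:u(x)\in L\}\bigr)=0\qquad\text{for every subspace }L\ne\re^n.
\end{equation}
For $x\in S$, put
$$
j_\xi(x)=\lim_{\varepsilon\downarrow0}\bigl(\one_\xi(x-\varepsilon u(x))-\one_\xi(x+\varepsilon u(x))\bigr).
$$
The limit exists by convexity. Choose a continuous function $\rho$, with compact support in $(0,\infty)$, such that $\int_0^\infty\rho(t)t^{n-2}dt=0$ and $\int_1^\infty\rho(t)t^{n-2}dt\ne0$. Define the linear functional
$$
\lambda(\xi)=\int_S\rho(t)\,j_\xi(y,t)\,d\Ha^{n-1}.
$$
Since $j_{\xi_0}$ equals $0$ for $t<1$ and $1$ for $t>1$, we have $\lambda(\xi_0)\ne0$. It remains to check that $\lambda$ vanishes on $\E$ and on translates of cones.

For $C\in\K$, the function $j_{[C]}$ vanishes outside $S\cap\partial C$. Almost every point $x$ of this set is a point of density one relative to $S$. At such a point every outer normal of $C$ is orthogonal to the tangent space of $S$, and so it is a multiple of $u(x)$. By \eqref{e6}, $\lambda([C])=0$ whenever each boundary point of $C$ has a nonzero normal in one of finitely many proper subspaces. This covers $\re^n$, all sets with empty interior, and all sums $A+B$ with $A\subset L$, $B\subset L^\perp$ and $\{0\}\ne L\ne\re^n$. For $L=\{0\}$ or $L=\re^n$, the combination in Definition \ref{d1}(ii) is just $-[\{0\}]$. Since $\lambda(\xi)$ depends only on $\one_\xi$, we conclude that $\lambda$ vanishes on $\E$.

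Finally, let $C$ be a cone with apex $a$. At the density points above, $\ip{u(x)}{x-a}=0$. Also $\ip{u(x)}x=0$, so $u(x)\perp a$. If $a\ne0$, then $\lambda([C])=0$ by \eqref{e6}. If $a=0$, then $j_{[C]}$ is constant along the rays of $S$, and $\lambda([C])$ is a multiple of $\int_0^\infty\rho(t)t^{n-2}dt=0$.
\end{proof}

This identity, like those in Definition \ref{d1}(ii), depends on a right angle. We prove next that, for a generic inner product, only inclusion-exclusion and linear algebra remain. For a symmetric positive definite matrix $M$, let $P^M_C$ be the projection onto $C$ with respect to the inner product $\ip{Mx}y$.

\begin{proposition}\label{p12}
Fix $D\in\K$ and $x\notin D$. Then $P_D^M$ is differentiable at $x$ for almost every $M$.
\end{proposition}

\begin{proof}
Assume that $x=0$. The point $p(M)=P^M_D(0)\in D$ is characterized by $\ip{Mp(M)}{y-p(M)}\ge0$ for all $y\in D$. Writing this condition for $M+\Delta$, with $\Delta$ small and symmetric, we find that
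$$
p(M+\Delta)=P_D^M\bigl(-M^{-1}\Delta\,p(M+\Delta)\bigr).
$$
Since $p$ is locally bounded, this equality shows first that $p$ is locally Lipschitz, and then that
$$
p(M+\Delta)=P_D^M\bigl(-M^{-1}\Delta\,p(M)\bigr)+O(\|\Delta\|^2).
$$
As $p(M)\ne0$, the linear map $\Delta\mapsto-M^{-1}\Delta\,p(M)$ takes the symmetric matrices onto $\re^n$. If $R$ is a linear right inverse, then $P^M_D(h)=p(M+R(h))+O(\|h\|^2)$. So $P_D^M$ is differentiable at $0$ whenever $p$ is differentiable at $M$, and Rademacher's theorem applies.
\end{proof}

\begin{Thm}\label{t3}
Let $C_1,\dots,C_m\in\K$ be arbitrary. For almost every $M$, the following statements are equivalent for all $\alpha_1,\dots,\alpha_m\in\re$:
\begin{itemize}
\item[i)] $\sum_i\alpha_iP^M_{C_i}$ is differentiable.
\item[ii)] $\sum_i\alpha_iP^M_{C_i}$ is affine.
\item[iii)] $\sum_i\alpha_i\one_{C_i}$ is a linear combination of characteristic functions of affine manifolds.
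\end{itemize}
For such $M$, every identity among the $P^M_{C_i}$ is the sum of an inclusion-exclusion identity and an identity among affine manifolds.
\end{Thm}

\begin{proof}
The results of the previous sections hold for any inner product, and the null sets of $\Ha^k$ do not depend on it. By Proposition \ref{p2}, (iii) implies (ii), which implies (i). The last assertion also follows from (iii) and Proposition \ref{p2}. We must prove that (i) implies (iii).

We enlarge $\{C_1,\dots,C_m\}$ to a finite family $\mathcal F$, independent of $M$ and of the $\alpha_i$. For $k=n,\dots,1$ in turn, consider each $k$-dimensional affine manifold $V$ which is the affine hull of a member. Add $V$, and then add the nonempty lower-dimensional sets that Proposition \ref{p3} associates with the members whose affine hull is $V$. Let $\mu$ be the sum, over the $C\in\mathcal F$ of positive dimension, of $\Ha^{\dim C-1}$ restricted to the relative boundary of $C$. This measure is $\sigma$-finite. The pairs $(x,M)$ such that $P_D^M$ is differentiable at $x$ form a Borel set. So, by Proposition \ref{p12} and Fubini's theorem, almost every $M$ has the following property:
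\begin{equation}\label{e7}
\text{for $\mu$-a.e.\ $x$, each $P^M_D$ with $D\in\mathcal F$ and $x\notin D$ is differentiable at $x$.}
\end{equation}
Fix such an $M$, and take all projections and normals with respect to it. Let $\xi=\sum_i\beta_i[D_i]$ be a combination of members of $\mathcal F$ of dimension at most $k$, with $P_\xi$ differentiable. We prove by induction on $k$ that $\one_\xi$ has the form stated in (iii). This is clear for $k=0$, so let $k\ge1$.

Consider a point $x$ on the relative boundary of some $k$-dimensional $D_i$, and let $I(x)$ be the set of all such indices $i$. Discarding an $\Ha^{k-1}$-null set, we may assume that:
\begin{itemize}
\item[a)] the conclusion of \eqref{e7} holds at $x$;
\item[b)] for $i\in I(x)$, $x$ is a smooth point of $D_i$ within its affine hull $V_i$, with unit outer normal $u_i$;
\item[c)] $x$ is on the relative boundary of no member of dimension less than $k$, and of no set $D_i\cap V_j$ with $i,j\in I(x)$ and $V_i\ne V_j$.
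\end{itemize}
A projection is affine near each relative interior point of its set. Hence, by (a) and (c), $\sum_{i\in I(x)}\beta_iP_{D_i}$ is differentiable at $x$. Each $P_{D_i}$ differs by an affine map from the projection onto the full-dimensional right cylinder over $D_i$. Applying Proposition \ref{p9}(i) to these cylinders, we obtain \eqref{e4}, with $\beta_i$ in place of $\alpha_i$.

Moreover, $u_i=\pm u_j$ implies $V_i=V_j$. Indeed, the line $x+\re u_i$ then lies in $V_i\cap V_j$, and by (b) it meets the relative interior of $D_i$. So $x$ is on the relative boundary of $D_i\cap V_j$, and (c) gives $V_i=V_j$.

Thus \eqref{e4} holds separately for the sets with a given $k$-dimensional affine hull $V$. Let $\xi_V$ be the corresponding part of $\xi$. By Proposition \ref{p9}(ii), applied in $V$, $\one_{\xi_V}$ is a.e.\ equal to a constant $c_V$ in $V$. By the construction of $\mathcal F$, $\one_{\xi_V}-c_V\one_V$ is a linear combination of characteristic functions of members of dimension less than $k$. Therefore $\one_\xi=\sum_Vc_V\one_V+\one_\zeta$, where $\zeta$ is a combination of such members. By Proposition \ref{p2}, $P_\zeta$ is differentiable, and the induction hypothesis applies.
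\end{proof}

For a fixed inner product and $n\ge3$, we do not have a list of generators for the identities among arbitrary convex sets. Nor do we know whether, in that generality, every differentiable linear combination of projections is affine. Both questions remain open.

\section{Exact parallel formulas for linear inequalities}\label{s6}

The projection onto a box is a linear combination of the identity operator and of projections onto half-spaces. We determine here which systems of independent inequalities admit a similar formula when $k$ inequalities may be handled at a time. The auxiliary inequalities are arbitrary: they need not belong to the system, and there may be any finite number of them. We will use the following result of Lawrence, Khovanskii and Pukhlikov.

\begin{Lem}\label{l1}
Let $L\ne\{0\}$ be a subspace. There is a linear map $\Phi$, from the polyhedral functions on $L$ to the meromorphic functions on the complexification of $L$, with the following properties. If the polyhedron $Q$ contains a line or has empty interior in $L$, then $\Phi(\one_Q)=0$. If $Q$ is the cone generated by a basis $v_1,\dots,v_s$ of $L$, then
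$$
\Phi(\one_Q)(z)=|\det(v_1,\dots,v_s)|\prod_{i=1}^s\ip z{v_i}^{-1}.
$$
\end{Lem}

\begin{proof}
See \cite[Chapter 8]{Ba2}. The map $\Phi$ extends the integral $\int_Qe^{-\ip zx}dx$.
\end{proof}

\begin{proposition}\label{p13}
Let $K$ be the cone generated by a basis $a_1,\dots,a_s$ of $L$, with $s\ge2$. Join $i\ne j$ by an edge when $\ip{a_i}{a_j}\ne0$. If this graph is connected, then $\Phi(f_K)\ne0$.
\end{proposition}

\begin{proof}
Let $G$ be the Gram matrix of the $a_i$, with principal submatrices $G_I$. Define $b_j\in L$ by $\ip{a_i}{b_j}=-\delta_{ij}$, so that $a_i=-\sum_jG_{ij}b_j$, and let $c=|\det(b_1,\dots,b_s)|$. If $F$ is the face generated by $\{a_i:i\in I\}$, then $F+N_F$ is generated by these vectors and the $b_j$ with $j\notin I$. The determinant of these generators has absolute value $c\det G_I$.

Take $z=\sum_iy_ia_i$ with $y$ generic, so that $\ip z{a_i}=(Gy)_i$ and $\ip z{b_j}=-y_j$. Put $d_j=-(Gy)_j/y_j$. By \eqref{e1} and Lemma \ref{l1},
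\begin{equation}\label{e8}
c^{-1}\Phi(f_K)(z)\prod_i(Gy)_i=\sum_I|I|\det G_I\prod_{j\notin I}d_j=\frac{d}{dt}\Big|_{t=1}\det(tG+\diag d).
\end{equation}
Let $Y=\diag y$. The symmetric matrix $\Lambda=Y(G+\diag d)Y$ has zero row sums and off-diagonal entries $G_{ij}y_iy_j$. By Kirchhoff's matrix-tree theorem, all its cofactors are equal to
$$
\tau(y)=\sum_T\prod_{\{i,j\}\in T}(-G_{ij}y_iy_j),
$$
where $T$ runs over the spanning trees of the graph. Since $Y(tG+\diag d)Y=\Lambda+(t-1)YGY$, the right hand side of \eqref{e8} equals $\tau(y)\ip{Gy}y/(\det Y)^2$.

It remains to see that the polynomial $\tau$ is not zero. The monomial of a tree records its vertex degrees, so it is enough to find a spanning tree which is determined by its degrees. Number the vertices so that each $j>1$ has a smaller neighbor, and let $T_0$ join each $j>1$ to its smallest neighbor. Let $T$ be a spanning tree with the same degrees, and assume inductively that $T$ and $T_0$ have the same edges at the vertices less than $i$. These common edges connect $1,\dots,i$. Suppose that $T$ has an edge $\{i,j\}\notin T_0$. Then $j>i$, and the smallest neighbor of $j$ is less than $i$, so it is joined to $j$ in $T$ too. This creates a cycle. Hence the edges of $T$ at $i$ belong to $T_0$, and equality of degrees shows that both trees have the same edges at $i$. So $T=T_0$.
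\end{proof}

\begin{Thm}\label{t4}
Let $C=\{x\in\re^n:\ip{a_i}x\le\beta_i,\ 1\le i\le m\}$, with $a_1,\dots,a_m$ linearly independent, and let $k\ge1$. The following statements are equivalent:
\begin{itemize}
\item[i)] $P_C$ is the sum of an affine operator and a linear combination of projections onto polyhedra, each defined by at most $k$ linear inequalities.
\item[ii)] The $a_i$ can be split into mutually orthogonal groups, each with at most $k$ vectors.
\end{itemize}
\end{Thm}

\begin{proof}
After a translation, all $\beta_i$ vanish. By Moreau's decomposition, $\Id-P_C$ is then the projection onto the cone generated by the $a_i$. If (ii) holds and $D_1,\dots,D_r$ are the sets defined by the groups, Proposition \ref{p1}(iv) gives $\Id-P_C=\sum_j(\Id-P_{D_j})$, which proves (i).

Assume that (i) holds and (ii) fails. The graph joining nonorthogonal vectors has a component, say $\{a_1,\dots,a_s\}$, with $s>k$. Let $L$ be its span and $K$ the cone it generates. Let $K'\subset L^\perp$ be the cone generated by the other $a_i$. Then $P_K=\Id-P_{K'}-P_C$. By (i) and Proposition \ref{p4}, $f_K\circ P_L$ is a.e.\ a linear combination of a constant, of $\dv P_{K'}$, and of functions $\dv P_Q$, with $Q$ defined by at most $k$ inequalities. The first two are invariant along every vector of $L$. Each $\dv P_Q$ is invariant along the lineality space of $Q$, which has codimension at most $k<s$ and hence is not contained in $L^\perp$. By Propositions \ref{p5} and \ref{p3}, $f_K$ is a linear combination of characteristic functions of polyhedra which contain a line or have empty interior in $L$. Thus $\Phi(f_K)=0$, contradicting Proposition \ref{p13}.
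\end{proof}

For instance, for $n\ge3$ the projection onto the cone $\{x:x_1\le\dots\le x_n\}$ of isotonic regression is not a linear combination of projections onto polyhedra defined by fewer than $n-1$ inequalities.

\end{document}
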